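\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cB}{\mathcal B}
\newcommand{\one}{\mathbf 1}

\title{Testing independence between two time series with a randomly wandering lag: power envelope and exact error exponents under weak coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We test the independence of two time series driven by i.i.d.\ innovations. Under the alternative, a random subsequence of one innovation sequence is dependent, term by term, on a random subsequence of the other, so the lag wanders like a random walk. We assume a fourth moment condition and weak coupling, which holds when the dependence is faint or the subsequences are sparse. A single explicit parameter $T$ then governs the problem. If $T$ has a finite positive limit, the likelihood ratio converges to the total mass of the stochastic heat equation, which determines the power envelope. If $T\to\infty$, the R\'enyi divergence of order $p\in(0,1]$ is asymptotic to $Tp(p+1)/24$, and the optimal pairs of error exponents are $Tp^3/12$ and $T(1-p)^2(1+2p)/24$, $0<p<1$. With residuals of root-$n$ accuracy, a plug-in test attains the envelope against a given alternative of kernel form. An omnibus HSIC test attains the detection boundary when HSIC and the chi-square divergence are comparable. As a corollary, the information rate of an i.i.d.\ source on $q$ letters through a deletion channel is asymptotic to $(q-1)^2\la^3/12$ nats as the retention probability $\la$ tends to zero.
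\end{abstract}

\noindent\textit{Keywords:} deletion channel; error exponents; Hilbert--Schmidt independence criterion; stochastic heat equation; testing for independence; time-varying lag.

\section{Introduction}

The usual way to decide whether two time series are related is to fit a model to each and compare the residuals. Haugh (1976) and Hong (1996) did this with cross-correlations. Wang, Li and Zhu (2018) used the Hilbert--Schmidt independence criterion (HSIC) of Gretton et al.\ (2005), which also detects non-linear dependence, and applied it lag by lag to ask which of two markets leads. Recent tests dispense with the fitted models; see Ghoshal and Shao (2026) and Yao et al.\ (2026). All of these tests are designed for dependence at lags that stay fixed over time.

When the lag moves, one has to average over its possible paths. Sornette and Zhou (2005) proposed such an average, in the form of a directed polymer partition function, and Meng et al.\ (2017) used its free energy as a test statistic. Hwa and L\"assig (1996) had earlier linked sequence alignment to directed polymers. These works are heuristic or numerical.

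Much more is known when each pair of dates carries its own independent noise variable. In that setting Arias-Castro et al.\ (2008) showed that a random walk path of length $n$ becomes detectable at signal strength $n^{-1/4}$, and Kim and Lamacraft (2024) studied its recovery. Alberts, Khanin and Quastel (2014) proved that the partition function converges to the stochastic heat equation, and Nakashima (2019) found the high temperature asymptotics of the free energy. Two time series, however, supply only $2n$ independent variables for $n^2$ pairs of dates. The best studied case of this kind is the deletion channel with uniform binary input and retention probability $\la$. Drmota, Szpankowski and Viswanathan (2012) bounded its information rate by $O(\la^{4/3}\log(1/\la))$. Jeong and Pernice (2026) proved that the rate is positive for every $\la>0$ and gave an annealed upper bound. To our knowledge, its asymptotic value as $\la\to0$ was not known.

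This paper solves the testing problem for a randomly wandering lag under weak coupling and a fourth moment condition (Assumptions \ref{a1} and \ref{a2}). First, we identify the detection boundary and the limiting power envelope on it. Second, in the main result, we determine the optimal trade-off between positive error exponents beyond the boundary, with exact constants. These two results describe the best test that knows the innovations and the alternative. Third, we show that residuals of root-$n$ accuracy suffice to attain the envelope for alternatives of kernel form. We also show that a modification of the statistic of Wang, Li and Zhu (2018) attains the boundary without knowledge of the form of dependence, provided HSIC is comparable to the chi-square divergence. Two special cases are the asymptotic rate $\la^3/12$ for the binary deletion channel, and the threshold $n^{4/5}$ for the length of a randomly planted common subsequence.

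Our proofs adapt the chaos expansions of Alberts et al.\ (2014) and Caravenna, Sun and Zygouras (2017), and the fractional moment coarse-graining of Comets and Vargas (2006) and Lacoin (2010). The idea of transferring a constant from the continuum model is that of Nakashima (2019), and the constant itself comes from Das and Tsai (2021). The additional work is to do this for fractional moments, uniformly over the parameters, when different paths share the same observations.

Section 2 introduces the model and the statistics. Section 3 gives the asymptotic theory, Section 4 treats residuals, Section 5 contains examples, and Section 6 concludes. All proofs are in the Appendix.

Logarithms are natural, $\rho_t$ is the $N(0,t)$ density, and ``$\to_d$'' denotes convergence in distribution. The letters $c,C$ denote positive constants that do not depend on $n$. All parameters of the model may depend on $n$, and limits are taken as $n\to\infty$.

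\section{The test statistics}

\subsection{Review of the stochastic heat equation}

Let $\xi$ be white noise on $(0,\infty)\times\mathbb R$. The solution of $\partial_t\cZ=\frac12\partial_z^2\cZ+\cZ\xi$ started from a unit mass at the origin is
\begin{equation}\label{she}
\cZ(t,z)=\sum_{r\ge0}\ \int_{0<t_1<\dots<t_r<t}\int_{\mathbb R^r}\prod_{a=1}^{r+1}\rho_{t_a-t_{a-1}}(z_a-z_{a-1})\prod_{a=1}^r\xi(dt_a\,dz_a),
\end{equation}
where $(t_0,z_0)=(0,0)$ and $(t_{r+1},z_{r+1})=(t,z)$. It is positive, and its logarithm solves the Kardar--Parisi--Zhang equation. The total mass $\cY_t=\int\cZ(t,z)\,dz$ has the same expansion with the factor $a=r+1$ removed.

We use two published facts. The law of $\cZ(t,z)/\rho_t(z)$ does not depend on $z$ (Amir, Corwin and Quastel, 2011). Its moments $M_p(t)=E[\cZ(t,0)/\rho_t(0)]^p$ satisfy
\begin{equation}\label{dt}
\lim_{t\to\infty}\frac1t\log M_p(t)=\gamma(p):=\frac{p^3-p}{24}\qquad\text{for every real }p>0 .
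\end{equation}
This is the theorem of Das and Tsai (2021), who write it as $t^{-1}\log E[e^{t/12}\cZ(2t,0)]^p\to p^3/12$.

\subsection{The model and the test statistics}

As in Wang, Li and Zhu (2018), let $Y_{si}=f_s(I_{s,i-1},\theta_s,\eta_{si})$ for $s=1,2$. Here $I_{s,i-1}$ is the past of series $s$, and its innovations $\eta_{si}\in\mathbb R^{d_s}$ are i.i.d.\ with law $\mu_s$. Write $x_i=\eta_{1i}$ and $y_j=\eta_{2j}$ for $i,j\ge1$. The initial states $I_{10},I_{20}$ are independent of each other and of all these innovations. The null hypothesis is
\[
H_0:\ \{x_i\}\text{ and }\{y_j\}\text{ are independent.}
\]

Let $\la_1,\la_2\in(0,1]$, not both equal to one, and let $P$ be a law with marginals $\mu_1,\mu_2$. Mark each date of series $s$ as \emph{active} with probability $\la_s$, independently. For every $r$, pair the $r$th active date of the first series with the $r$th active date of the second. Let $\pi\subset\mathbb N^2$ be the unobserved set of these pairs. The alternative is
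\[
H_1:\ \text{given }\pi,\ (x_i,y_j)\sim P\text{ for each }(i,j)\in\pi,
\]
where different pairs and the unpaired innovations are all independent, and the latter keep their marginal laws. Each series thus has the same law under both hypotheses. If $\la_1=\la_2$, the successive lags $j-i$ form a centered random walk.

We observe $n$ terms of the first series and $n_2=\lfloor\la_1n/\la_2\rfloor$ terms of the second. Suppose $P$ has density $1+h$ with respect to $\mu_1\times\mu_2$, and put $h_{ij}=h(x_i,y_j)$. The function $h$ has mean zero in each argument. The likelihood ratio is
\begin{equation}\label{lr}
L_n=E_\pi\prod_{(i,j)\in\pi,\ i\le n,\ j\le n_2}(1+h_{ij}),
\end{equation}
where $E_\pi$ averages over the marks only. It equals $G_{11}$ in the $O(nn_2)$ recursion
\[
G_{ij}=(1-\la_1)G_{i+1,j}+\la_1G'_{ij},\qquad G'_{ij}=(1-\la_2)G'_{i,j+1}+\la_2(1+h_{ij})G_{i+1,j+1},
\]
with $G=G'=1$ outside the sample. We write $E_0,E_1$ for expectations under $H_0,H_1$.

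Next, let $\phi,\psi$ be the feature maps of two kernels, and let $\bar\phi,\bar\psi$ be these maps centered under $\mu_1,\mu_2$. The HSIC of $P$ is $\Delta=\|E_P\,\bar\phi(x)\otimes\bar\psi(y)\|^2$. Given residuals $\hat x_i,\hat y_j$, let $\hat\phi_i,\hat\psi_j$ be $\phi(\hat x_i),\psi(\hat y_j)$ centered at their sample means. The \emph{pooled HSIC statistic} of a set $\cB$ of pairs of dates is
\begin{equation}\label{pool}
S_n(\cB)=\frac1{|\cB|}\Big\|\sum_{(i,j)\in\cB}\hat\phi_i\otimes\hat\psi_j\Big\|^2 .
\end{equation}
It is a function of the two centered Gram matrices. For $\cB=\{|j-i|\le M\}$, it adds the cross-covariance operators over lags and then takes the squared norm. The joint statistic of Wang, Li and Zhu (2018) adds the squared norms instead.

\section{Asymptotic theory}

\subsection{Technical conditions}

Let $\chi=\|h\|_2$, with norms taken under $\mu_1\times\mu_2$, and define
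\begin{equation}\label{par}
\sigma^2=2-\la_1-\la_2,\qquad \eps=\frac{\la_1\la_2\chi^2}{\sigma^2},\qquad \delta=\la_1\sigma^2\eps^2,\qquad T=n\delta=\frac{n\la_1^3\la_2^2\chi^4}{\sigma^2}.
\end{equation}

\begin{ass}\label{a1}
For a constant $K$, $0<\chi\le K$ and $\|h\|_4\le K\chi$.
\end{ass}

\begin{ass}[weak coupling]\label{a2}
$\eps\to0$.
\end{ass}

Assumption \ref{a2} covers faint dependence, where $\chi\to0$ and $\la_1,\la_2$ are fixed. It also covers sparse dependence, where $P$ is fixed and $\la_1\la_2\to0$. No rate is required, so one may let $n\to\infty$ first and $\eps\to0$ afterwards.

\subsection{Some lemmas}

Assumptions \ref{a1} and \ref{a2} are in force in all lemmas. We call $v=(i,j)$ a \emph{site}, with \emph{row} $i$ and \emph{column} $j$. We write $v<v'$ if both coordinates of $v$ are strictly smaller. The \emph{position} of $v$ is
\[
(\tau(v),\zeta(v))=\big(\delta i,\ \eps(\la_2j-\la_1i)\big).
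\]
Let $U=\la_1\la_2\eps$. Each site occupies a cell of size $\delta\times\la_2\eps$, and this area equals $U^2\chi^2$.

Let $J(i)$ be the column paired with the last active row not exceeding $i$, with $J(i)=0$ if there is none. Then $J$ is a random walk. Put
\[
u(v)=\frac{\Pr(v\in\pi)}{U},\qquad \omega(i,j)=\frac{\Pr(J(i)=j)}{\la_2\eps}.
\]
Note that $\la_2\eps\sum_ju(i,j)=1$. The first lemma compares $u$ with the heat kernel.

\begin{lem}\label{l1}
If $v\in\mathbb N^2$ has position $(\tau,\zeta)$, then
\begin{equation}\label{ub}
u(v)\le C(\tau+\eps^2)^{-1/2}\exp\{-c|\zeta|^{1/2}(\tau+\eps^2)^{-1/4}\}.
\end{equation}
The same bound holds for $\omega(i,j)$, $j\ge0$, when $\tau\ge1$. If $(\tau,\zeta)\to(t,z)$ with $t>0$, then $u(v)\to\rho_t(z)$.
\end{lem}

The second lemma shows that the dependent array $h_{ij}$ behaves like white noise. For a compact rectangle $R\subset(0,\infty)\times\mathbb R$, let $W_n(R)$ be the sum of $Uh_v$ over the sites with position in $R$.

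\begin{lem}\label{l2}
Under $H_0$, $W_n(R)\to_d\xi(R)$, jointly for finitely many $R$.
\end{lem}

The third lemma concerns the pinned partition function
\[
Z(v)=U^{-1}E_\pi\Big[\one\{v\in\pi\}\prod_{v'\in\pi,\ v'<v}(1+h_{v'})\Big],\qquad E_0Z(v)=u(v).
\]
Let $w=\lceil1/(\la_2\eps)\rceil$. To \emph{mask} column $j$ is to replace all $h_{ij}$ by zero. For $Z(v)$, this is the same as integrating out $y_j$.

\begin{lem}\label{l3}
Let $\tau(v)\to t\in(0,\infty)$. Then $E_0Z(v)^2$ is bounded, uniformly in $\zeta(v)$. If also $\zeta(v)\to z$, then $Z(v)\to_d\cZ(t,z)$ under $H_0$, and $E_0Z(v)^p\to\rho_t(z)^pM_p(t)$ for $0<p<2$. These statements remain true if at most $2w$ columns are masked.
\end{lem}

\subsection{Asymptotics of test statistics}

Let $\beta_n(\alpha)$ be the type II error of the Neyman--Pearson test of level $\alpha$ based on $L_n$. No test of level $\alpha$ based on the observed series has a smaller type II error.

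\begin{thm}\label{t1}
Suppose Assumptions \ref{a1} and \ref{a2} hold, and fix $\alpha\in(0,1)$.

(i) If $T\to0$, then $E_0(L_n-1)^2\to0$ and $1-\beta_n(\alpha)\to\alpha$.

(ii) If $T\to t\in(0,\infty)$, then $L_n\to_d\cY_t$ under $H_0$, the alternative is contiguous to $H_0$, and
\begin{equation}\label{env}
1-\beta_n(\alpha)\to\inf_{b\ge0}\{b\alpha+E(\cY_t-b)_+\}.
\end{equation}
\end{thm}

Let $D_p=(p-1)^{-1}\log E_0L_n^p$ be the R\'enyi divergence, and let $D_1=E_1\log L_n$. Since the marginal laws agree under the two hypotheses, $D_1$ is the mutual information between the two innovation samples. Our main result is the following.

\begin{thm}\label{t2}
Suppose Assumptions \ref{a1} and \ref{a2} hold and $T\to\infty$.

(i) For $0<p\le1$, $D_p/T\to p(p+1)/24$. In particular, $D_1/T\to1/12$.

(ii) For $0<p<1$,
\[
-\frac1T\log\beta_n\big(e^{-Tp^3/12}\big)\to\frac{(1-p)^2(1+2p)}{24}.
\]

(iii) The smallest possible sum of the two error probabilities is $\exp\{-(1+o(1))\,T/(36\sqrt3)\}$.
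\end{thm}

Thus, under the two assumptions, both errors can tend to zero if and only if $T\to\infty$. The law $P$ enters all the limits only through $\chi$. In a Gaussian shift experiment $D_p$ is proportional to $p$, and the two errors play symmetric roles. Here the type I exponent ranges up to $T/12$, while the type II exponent ranges only up to $T/24$.

\section{Residual-based approximations}

We now replace the innovations by residuals.

\begin{ass}\label{a3}
The feature maps $\phi,\psi$ are fixed, Lipschitz and bounded by one in norm. The residuals of each series are computed from that series alone, and
\[
\sum_{i\le n}\|\hat x_i-x_i\|^2+\sum_{j\le n_2}\|\hat y_j-y_j\|^2=O_p(1).
\]
\end{ass}

Gaussian kernels satisfy the first condition. The second is the usual accuracy of a smooth parametric model with a root-$n$ consistent estimator and square-summable initial value effects.

\begin{thm}\label{t3}
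Suppose Assumption \ref{a3} holds.

(i) Suppose also that Assumptions \ref{a1} and \ref{a2} hold, that $T\to t\in(0,\infty)$, and that $h(x,y)=\langle B,\bar\phi(x)\otimes\bar\psi(y)\rangle$ for a given tensor $B$ with $\|B\|\le K\chi$. Define $\hat L_n$ by (\ref{lr}) with $h_{ij}$ replaced by $\langle B,\hat\phi_i\otimes\hat\psi_j\rangle$. Then $\hat L_n-L_n\to0$ in probability under both hypotheses. Hence, if $b$ is not an atom of $\cY_t$, the test $\{\hat L_n>b\}$ has limiting level $\alpha=\Pr(\cY_t>b)$ and attains the envelope (\ref{env}).

(ii) Let $P$ be arbitrary, $N=\la_1n$, $\sigma^2N\to\infty$ and $g_n\to\infty$. Let $\cB$ consist of the sites in the sample with $|\la_2j-\la_1i|\le g_n\sigma\sqrt N$. The test $\{S_n(\cB)>g_n\}$ has level tending to zero. Its power tends to one if
\begin{equation}\label{hs}
\frac{\Delta\,\la_1\la_2\sqrt N}{\sigma g_n^2}\to\infty .
\end{equation}
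\end{thm}

The quantity in (\ref{hs}) equals $(\Delta/\chi^2)\sqrt T/g_n^2$, and $g_n$ may diverge arbitrarily slowly. The pooled test therefore attains the detection boundary of Section 3 whenever $\Delta\ge c\chi^2$. It uses $\la_1,\la_2$ to set the band, and uses no knowledge of $P$.

\section{Three examples}

\textit{Gaussian innovations.} Let $\la_1=\la_2=\la\in(0,1)$ be fixed, and let $P$ be standard bivariate normal with correlation $\varrho\to0$. Then $\chi^2=\varrho^2/(1-\varrho^2)$, and Assumption \ref{a1} follows from Mehler's expansion. Here $T\sim n\la^5\varrho^4/\{2(1-\la)\}$. The smallest detectable correlation has order $n^{-1/4}$, compared with $n^{-1/2}$ at a fixed lag.

In the other two examples, $\mu_1=\mu_2$ is a fixed law with exactly $q\ge2$ atoms, and $x=y$ under $P$. Then $h$ is bounded and $\chi^2=q-1$.

\textit{A planted common subsequence.} Let $\la_1=\la_2=k/n\to0$. Under $H_1$, two random words of length $n$ share a planted subsequence of length about $k$, and $T\sim(q-1)^2k^5/(2n^4)$. Consistent detection is possible if and only if $k/n^{4/5}\to\infty$, although independent words already have common subsequences of length proportional to $n$.

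\textit{The deletion channel.} Retain each of $x_1,\dots,x_n$ independently with probability $\la$, and let $\mathbf y$ be the word of retained letters. The information rate is $\mathcal I(\la)=\lim_n n^{-1}I(x_1,\dots,x_n;\mathbf y)$.

\begin{cor}\label{c1}
For every fixed i.i.d.\ source supported on exactly $q\ge2$ letters,
\[
\mathcal I(\la)=(1+o(1))\,\frac{(q-1)^2}{12}\,\la^3\qquad\text{as }\la\to0 .
\]
\end{cor}

The leading term does not depend on the letter probabilities.

\section{Concluding remarks}

Under weak coupling and a fourth moment condition, testing independence against a randomly wandering lag has a limit theory that depends only on the parameter $T$, with explicit error exponents. Several questions remain. We have not determined the exponents for fixed $\eps>0$. At a fixed level, Theorem \ref{t2} gives $\beta_n(\alpha)\le\exp\{-(1/24-o(1))T\}$, but we do not prove the matching lower bound. Finally, attaining the exponents with residuals would require large deviation bounds for the estimators, which Assumption \ref{a3} does not provide.

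\appendix
\setcounter{section}{1}\setcounter{equation}{0}\setcounter{lem}{0}
\section*{Appendix: Proofs}

We take $\eps\le1$ whenever Assumption \ref{a2} is in force. Under $E_0$, the sequences $\{x_i\}$ and $\{y_j\}$ are infinite.

\medskip
\textsc{Proof of Lemma \ref{l1}.} Let $S$ be a sum of independent Bernoulli variables, with variance $V$. The local limit theorem for such sums states that
\begin{equation}\label{llt}
\sup_{m\in\mathbb Z}|\Pr(S=m)-\rho_V(m-ES)|\le C/V
\end{equation}
with a universal constant; see Pitman (1997). Tilt $S$ exponentially with parameter $\pm(1+V)^{-1/2}$. The moment generating function of $S-ES$ at that parameter is at most $e$. The tilted variable is again a Bernoulli sum, with variance at least $V/e$. Applying (\ref{llt}) to it gives
\begin{equation}\label{tail}
\Pr(S=m)\le C(1+V)^{-1/2}\exp\{-|m-ES|/\sqrt{1+V}\}.
\end{equation}
Both bounds apply to a difference of independent binomials, which is a Bernoulli sum minus a constant.

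Let $N_s(i)$ count the active dates of series $s$ up to $i$. For $j\ge1$,
\[
\eps u(i,j)=\Pr\{N_1(i-1)-N_2(j-1)=0\},\qquad \eps\omega(i,j)=\Pr\{N_1(i)-N_2(j-1)=1\}.
\]
Put $d=|\zeta|/\eps$ and $s=\tau/\eps^2=\sigma^2\la_1i$. In both cases the required value is at distance $d+O(1)$ from the mean, and $|V-s|\le d+1/2$. The convergence of $u$ now follows from (\ref{llt}).

If $d\le(1+s)/4$, then $(1+s)/4\le1+V\le2(1+s)$. Otherwise $1+V\le7d$, and the right side of (\ref{tail}) is at most $Ce^{-c\sqrt d}$. In either case it is at most $C(1+s)^{-1/2}\exp\{-cd^{1/2}(1+s)^{-1/4}\}$, which gives (\ref{ub}).

It remains to treat $\omega(i,0)$ for $\tau\ge1$. Here $d=\la_1i\ge1/(2\eps^2)$, $s\le2d$ and $\eps\omega(i,0)\le e^{-d}/\la_2$. If $\la_2\le1/2$, then $\sigma^2\ge1/2$, so $\eps\le2K^2\la_2$. Hence $1/\la_2\le C\sqrt d$ in all cases, and the bound follows. \hfill$\square$

\medskip
\textsc{Proof of Lemma \ref{l2}.} Let $f$ be a linear combination of indicators of such rectangles, supported in $\{|\zeta|\le R_0\}$, and let $f_v$ be its value at the position of $v$. The $h_v$ are uncorrelated, so $\sum_vUf_vh_v$ has variance $U^2\chi^2\sum_vf_v^2\to\|f\|_2^2$.

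Two sites in the support can share a column only if their rows differ by at most $2R_0/(\la_1\eps)$. Group the rows into strips of $\lceil2R_0/(\la_1\eps)\rceil$ rows, each of time width $O(\eps)$. The strip sums $X_a$ are then 1-dependent, and $\max_aE_0X_a^2=O(\eps)$.

Martingale differences $d_k$ satisfy $\|\sum d_k\|_4^2\le C\sum\|d_k\|_4^2$. Apply this over rows given $\{y_j\}$, and then over columns given $x_i$. By Assumption \ref{a1}, $E_0X_a^4\le C(E_0X_a^2)^2$. Hence $\sum_aE_0|X_a|^3=O(\sqrt\eps)$. The Lyapunov theorem for 1-dependent arrays (see Chen and Shao, 2004) and the Cram\'er--Wold device finish the proof. \hfill$\square$

\medskip
\textsc{Proof of Lemma \ref{l3}.} A \emph{chain} is a sequence of sites $v_1<\dots<v_r$. For a function $g$ on chains of length $r$, put
\[
I_r(g)=\sum_{v_1<\dots<v_r}g(v_1,\dots,v_r)\prod_{a=1}^rUh_{v_a}.
\]
A chain is determined by its set of rows and its set of columns. For two different chains, some $x_i$ or $y_j$ therefore occurs in exactly one factor of the two products, so the products are orthogonal. Regard $g$ as a step function on $(\mathbb R^2)^r$, constant on products of cells and zero off the chains. Then $E_0I_r(g)^2=\|g\|_2^2$, and different orders $r$ are orthogonal.

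Since $\pi$ is a renewal set, $Z(v)=\sum_rI_r(g_r)$ with $g_r=\prod_{a=1}^{r+1}u(v_a-v_{a-1})$, where $v_0=0$ and $v_{r+1}=v$. By (\ref{ub}) and $\la_2\eps\sum_ju(i,j)=1$,
\begin{equation}\label{row}
\la_2\eps\sum_ju(i,j)^2\le C(\delta i)^{-1/2}.
\end{equation}
One of the $r+1$ steps lasts at least $\tau(v)/(r+1)$, and its squared factor is at most $C(r+1)/\tau(v)$. The other $r$ steps have total duration at most $\tau(v)$, and we sum them by (\ref{row}). For $\nu>0$ we have $\sum_{i\ge1}\delta(\delta i)^{-1/2}e^{-\nu\delta i}\le C/\sqrt\nu$, so
\begin{equation}\label{norm}
\|g_r\|_2^2\le C(r+1)^2\,\tau(v)^{-1}e^{\nu\tau(v)}(C/\sqrt\nu)^r .
\end{equation}
Taking $\nu$ large proves the second moment bound. It also shows that the terms with large $r$ are uniformly negligible.

Fix $r$. By the same calculation, chains with a step of duration at most $\eta$ contribute $O(\sqrt\eta)$ to $\|g_r\|_2^2$. Where all steps last longer than $\eta$, Lemma \ref{l1} gives pointwise convergence and a square integrable dominating function. Thus $g_r$ converges in $L^2$ to the $r$th kernel in (\ref{she}).

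Approximate this kernel in $L^2$ by a linear combination of indicators of sets $R_1\times\dots\times R_r$. Here the $R_a$ are compact rectangles with disjoint, increasing time intervals inside $(0,t)$. For large $n$, any choice of one site from each $R_a$ is a chain, because
\[
\la_2(j'-j)=\frac{\tau'-\tau}{\sigma^2\eps^2}+\frac{\zeta'-\zeta}{\eps}>0 .
\]
So $I_r$ of the discretized indicator equals $\prod_aW_n(R_a)$. By Lemma \ref{l2} these products converge jointly to the multiple integrals $\prod_a\xi(R_a)$. The two isometries and (\ref{norm}) now give $Z(v)\to_d\cZ(t,z)$. Moments of order $p<2$ converge by uniform integrability.

Masking sets $g_r$ to zero on chains that meet a masked column. Within $\{|\zeta|\le R_0\}$, the cells of $2w$ columns have total area at most $2w\{2R_0/(\la_1\eps)+1\}\delta\la_2\eps=O(\eps)$. Hence neither (\ref{norm}) nor the $L^2$ limit of $g_r$ is affected. \hfill$\square$

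\medskip
\textsc{Proof of Theorem \ref{t1}.} We have $L_n=1+\sum_{r\ge1}I_r(g_r)$, where now $g_r=\prod_{a=1}^ru(v_a-v_{a-1})$ on chains inside the sample. By (\ref{row}), for every $\nu>0$,
\begin{equation}\label{free}
\|g_r\|_2^2\le\min\{(C\sqrt T)^r,\ e^{\nu T}(C/\sqrt\nu)^r\}.
\end{equation}
This proves (i).

For (ii), the restriction $j\le n_2$ removes, within $\{|\zeta|\le R_0\}$, only sites with $\tau\ge T-2R_0\eps$. The argument for Lemma \ref{l3} therefore gives $L_n\to_d\cY_t$. Also $E_0L_n^2$ is bounded, which gives contiguity. By the Neyman--Pearson lemma, $1-\beta_n(\alpha)=\inf_{b\ge0}\{b\alpha+E_0(L_n-b)_+\}$. The functions of $b$ are equi-Lipschitz and converge pointwise, and the infimum may be restricted to $b\le1/\alpha$. This proves (\ref{env}). \hfill$\square$

\medskip
The proof of Theorem \ref{t2} needs a fractional moment bound for a block whose endpoints are known only roughly. Fix $t\ge1$ and put $\ell_0=\lceil1/\delta\rceil$ and $\ell=\lceil t/\delta\rceil$. Partition $\{0,1,2,\dots\}$ into \emph{bins} of $w$ consecutive columns. For the block of rows $(i,i+\ell]$, define
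\[
Q(e,f)=E_\pi\Big[\one\{J(\ell)=f-e\}\prod_{(a,b)\in\pi,\ a\le\ell}(1+h_{i+a,\,e+b})\Big],\qquad Q(\mathsf E,\mathsf F)=\frac1w\sum_{e\in\mathsf E,\ f\in\mathsf F}Q(e,f).
\]
Thus $Q(e,f)$ is the weight of crossing the block from $J(i)=e$ to $J(i+\ell)=f$. The variable $Q(\mathsf E,\mathsf F)$ depends only on the rows of the block and on the columns from $\min\mathsf E$ to $\max\mathsf F$. Its law depends on the bins only through their displacement.

\begin{lem}\label{lA}
Fix $p\in(0,1)$. There is a constant $C$, not depending on $t$, such that for each large $t$ and then all large $n$,
\[
\sum_{\mathsf F}E_0Q(\mathsf E,\mathsf F)^p\le\Gamma(t):=Ct^3M_p(t+2)+e^{-t}.
\]
Moreover, $\sum_{\mathsf F}\{E_0Q(\mathsf E,\mathsf F)\}^p$ is bounded in $n$.
\end{lem}

\begin{proof}
Let $\zeta_{\mathsf F}=\zeta(\ell,\min\mathsf F-\min\mathsf E)$. As $\mathsf F$ varies, these numbers have spacing $w\la_2\eps\in[1,2]$. By Lemma \ref{l1},
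\[
E_0Q(\mathsf E,\mathsf F)\le2\max_{e\in\mathsf E,f\in\mathsf F}\omega(\ell,f-e)\le C\exp\{-c|\zeta_{\mathsf F}|^{1/2}t^{-1/4}\}.
\]
This proves the last assertion. With Jensen's inequality, it also shows that the bins with $|\zeta_{\mathsf F}|>t^3$ contribute at most $e^{-t}$ when $t$ is large. It remains to prove that $E_0Q(\mathsf E,\mathsf F)^p\le CM_p(t+2)$ for $|\zeta_{\mathsf F}|\le t^3$.

We embed the block in a pinned system. Translate rows and columns so that the block is $(\ell_0,\ell_0+\ell]$ and $\min\mathsf E=e_0:=\lceil\la_1\ell_0/\la_2\rceil$. For large $n$, $\mathsf F$ lies strictly to the right of $\mathsf E$. The site $v=(2\ell_0+\ell,\ \min\mathsf F+e_0)$ has position $(t+2,\zeta_{\mathsf F})+o(1)$. Mask the columns in $\mathsf E\cup\mathsf F$, and indicate this by a tilde. The Markov property gives
\begin{equation}\label{sand}
\tilde Z(v)\ge\sum_{e\in\mathsf E,\ f\in\mathsf F}A(e)\,\tilde Q(e,f)\,A'(f),\qquad A(e)=U\sum_{0\le d<1/\la_1}(1-\la_1)^d\,\tilde Z(\ell_0-d,e).
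\end{equation}
Here $\ell_0-d$ is the last active row before the block, and $A'(f)$ is the masked pinned partition function from $(\ell_0+\ell,f)$ to $v$.

The three families $A$, $\tilde Q$ and $A'$ are independent. They use disjoint rows, and their unmasked columns lie respectively to the left of $\mathsf E$, between $\mathsf E$ and $\mathsf F$, and to the right of $\mathsf F$.

Each pinned function in $A$ or $A'$ has duration $1+o(1)$ and displacement $|\zeta|\le3$. By Lemma \ref{l3}, its $p$th moment is at least a constant $c>0$ that does not depend on $t$. This holds uniformly for large $n$, by a subsequence argument. The coefficients in $wA(e)$ sum to at least $wU/(2\la_1)\ge1/2$. Concavity then gives $E_0\{wA(e)\}^p\ge c/2$.

Now condition on $\tilde Q$ and use concavity in (\ref{sand}), with weights proportional to $\tilde Q(e,f)$. We obtain
\[
E_0\tilde Z(v)^p\ge\tfrac12c^2\,E_0\tilde Q(\mathsf E,\mathsf F)^p\ge\tfrac12c^2\,E_0Q(\mathsf E,\mathsf F)^p .
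\]
The last step is Jensen's inequality, since masking is a conditional expectation. By Lemma \ref{l3} and $\rho_{t+2}<1/2$, the left side is at most $M_p(t+2)$ for large $n$.
\end{proof}

\textsc{Proof of Theorem \ref{t2}.} The first two steps show that
\begin{equation}\label{goal}
\lim\frac{\log E_0L_n^p}{T}=\gamma(p)\quad(0<p<1),\qquad \limsup\frac{\log E_0L_n^p}{T}\le\gamma(p)\quad(1<p<3/2).
\end{equation}

\textit{Step 1: the lower bound for $p<1$ and the upper bound for $p>1$.} We reveal the alignment once in every block. Let $v_0=0$, and let $v_b$ be the first point of $\pi$ whose row exceeds that of $v_{b-1}$ by at least $\ell$. Put $m=\lceil n/\ell\rceil\sim T/t$, and let $L'$ be the $E_\pi$-mean of the product of $1+h_v$ over the points of $\pi$ up to and including $v_m$. Then $L_n$ is the conditional expectation of $L'$ given the sample.

Given $v_1,\dots,v_m$, the mean of this product splits into $m$ factors, which use disjoint rows and disjoint columns. The increments $v_b-v_{b-1}$ are i.i.d. The column of $v_1$ equals $j$ with probability $\la_2\eps u(\ell,j)$. Given $v_1$, the earlier points of $\pi$ have the same law as given $(\ell,j)\in\pi$. Two applications of Jensen's inequality therefore give $E_0L_n^p\ge\kappa_n^m$ for $p<1$, and $E_0L_n^p\le\kappa_n^m$ for $p>1$, where
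\[
\kappa_n=E_0(1+h_{11})^p\cdot\la_2\eps\sum_{j:\,u(\ell,j)>0}u(\ell,j)^{1-p}\,E_0Z(\ell,j)^p .
\]
By H\"older's inequality, the first factor lies between $(1+K^2)^{-1}$ and $1+K^2$.

The second factor is a Riemann sum in $\zeta$. By Lemmas \ref{l1} and \ref{l3}, its summand converges to $\rho_t(\zeta)M_p(t)$, uniformly for bounded $\zeta$. For $p<1$, the summand is at most $u(\ell,j)$. For $1<p<3/2$, it is at most $C_t\,u(\ell,j)^{3-2p}$, because $E_0Z^p\le(E_0Z)^{2-p}(E_0Z^2)^{p-1}$. By (\ref{ub}), the tails are uniformly small in both cases. So the second factor tends to $M_p(t)$.

The two bounds on $T^{-1}\log E_0L_n^p$ are thus $\{\log M_p(t)+O(1)\}/t$ in the limit, where the $O(1)$ is uniform in $t$. Letting $t\to\infty$ and using (\ref{dt}) completes this step.

\textit{Step 2: the upper bound for $p<1$.} Fix $\eta\in(0,1)$. Take $m=\lfloor(1-\eta)n/(\ell_0+\ell)\rfloor$ consecutive periods, each made of a buffer of $\ell_0$ rows followed by a block of $\ell$ rows. Let $n'=m(\ell_0+\ell)$. Integrating out the $x_i$ outside the blocks can only increase $E_0L_n^p$. The result is at most $L^*+L^{**}$, where
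\[
L^*=\sum_{e_1,f_1,\dots,e_m,f_m}\ \prod_{b=1}^m\la_2\eps\,\omega(\ell_0,e_b-f_{b-1})\,Q_b(e_b,f_b),\qquad f_0=0,
\]
$Q_b$ refers to the $b$th block, and $L^{**}$ collects the alignments with $J(n')>n_2$. By Chernoff's bound,
\[
E_0L^{**}=\Pr\{N_1(n')>N_2(n_2)\}\le2e^{-c_\eta\la_1n}.
\]
Since $\la_1n/T=1/(\sigma^2\eps^2)\to\infty$, the term $E_0(L^{**})^p\le(E_0L^{**})^p$ is negligible on the exponential scale $T$.

For two bins, let $s(\mathsf F,\mathsf E)=w\la_2\eps\max_{f\in\mathsf F,e\in\mathsf E}\omega(\ell_0,e-f)$. Lemma \ref{l1} gives $\sum_{\mathsf E}s(\mathsf F,\mathsf E)^p\le C$. It also gives $s(\mathsf F,\mathsf F)\to0$, because the corresponding displacement is at most $2-1/(\sigma^2\eps)$. Group the terms of $L^*$ by the bins $\mathsf E_b\ni e_b$ and $\mathsf F_b\ni f_b$. Since $(\sum a_k)^p\le\sum a_k^p$,
\[
E_0(L^*)^p\le\sum_{\mathsf F_0\le\mathsf E_1\le\mathsf F_1\le\dots\le\mathsf F_m}\ \prod_{b=1}^ms(\mathsf F_{b-1},\mathsf E_b)^p\ \ E_0\prod_{b=1}^mQ_b(\mathsf E_b,\mathsf F_b)^p,
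\]
where $\mathsf F_0$ is the bin containing zero.

The factors $Q_b$ may share columns. For each $b$ with $\mathsf E_b=\mathsf F_{b-1}$, integrate first over the $x_i$ of block $b$. No other factor depends on these variables, and the conditional mean of $Q_b$ is the constant $E_0Q_b$. So this factor may be replaced by $(E_0Q_b)^p$. Every remaining block starts in a bin strictly to the right of all earlier bins. The remaining factors therefore use disjoint rows and columns, and are independent.

Summing over the bins from the last period to the first and using Lemma \ref{lA}, we get
\[
E_0(L^*)^p\le\{C\Gamma(t)+o(1)\}^m .
\]
Hence $\limsup T^{-1}\log E_0L_n^p\le(1-\eta)\log\{C\Gamma(t)\}/(t+1)$. As $t\to\infty$, the right side tends to $(1-\eta)\gamma(p)$, by (\ref{dt}) and $\gamma(p)>-1$. Letting $\eta\to0$ proves (\ref{goal}).

\textit{Step 3: the conclusions.} For $p<1$, part (i) restates (\ref{goal}). For $p=1$, use $D_p\le D_1\le D_{p'}$ with $p\uparrow1$ and $p'\downarrow1$.

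For $0<p<1$, put
\[
a(p)=p\gamma'(p)-\gamma(p)=\frac{p^3}{12},\qquad b(p)=a(p)-\gamma'(p)=\frac{(1-p)^2(1+2p)}{24}.
\]
By Markov's inequality, the test $\{\log L_n>T\gamma'(p)\}$ has errors at most $e^{-Ta(p)+o(T)}$ and $e^{-Tb(p)+o(T)}$.

Conversely, consider the law with density proportional to $L_n^p$ with respect to the null law. Applying (\ref{goal}) at nearby values of $p$ shows that $T^{-1}\log L_n\to\gamma'(p)$ in probability under this law. Any test either rejects or accepts with probability at least $1/2$ under it. Changing the measure back, either its type I error is at least $e^{-Ta(p)-o(T)}$ or its type II error is at least $e^{-Tb(p)-o(T)}$.

The function $a$ is strictly increasing and $b$ is continuous. Part (ii) follows by using the test at $p'\downarrow p$ and the converse at $p'\uparrow p$. Part (iii) is the case $p=1/\sqrt3$, where $a=b=1/(36\sqrt3)$. \hfill$\square$

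\medskip
\textsc{Proof of Theorem \ref{t3}.} Put $e_i=\hat\phi_i-\bar\phi(x_i)$ and $e'_j=\hat\psi_j-\bar\psi(y_j)$. By Assumption \ref{a3} and the variance bound for a sample mean,
\[
\mathcal E:=\sum_i\|e_i\|^2+\sum_j\|e'_j\|^2=O_p(1).
\]
This holds under both hypotheses, since the marginal laws agree.

(i) By contiguity, it suffices to work under $H_0$. Let $\hat I_r(g)$ be the residual version of $I_r(g)$. It is multilinear in the features. Expanding in the errors gives $\hat I_r(g)=\sum_S\langle e_S,X_S\rangle$. Here $S$ runs over sets of rows and columns, and $e_S$ is the tensor product of their errors. The coefficient $X_S$ is a sum over the chains that use all of $S$. Its summand is $U^rg$ times the contraction of $B^{\otimes r}$ with the true centered features at the other rows and columns of the chain.

Since $\sum_S\|e_S\|^2\le e^{\mathcal E}$, the Cauchy--Schwarz inequality gives
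\[
\hat I_r(g)^2\le e^{\mathcal E}\sum_S\|X_S\|^2 .
\]
For fixed $S$, different chains give orthogonal summands, each with mean square at most $g^2(U\|B\|)^{2r}$. A chain contributes to $4^r$ sets $S$. Hence $E_0\sum_S\|X_S\|^2\le(4K^2)^r\|g\|_2^2$.

By this bound and (\ref{free}) with $\nu$ large, the truncation in $r$ and the approximation by rectangles used for $L_n$ also apply, in probability, to $\hat L_n$. It remains to show that the residual version of $W_n(R)$ differs from $W_n(R)$ by $o_p(1)$, for compact $R\subset(0,t)\times\mathbb R$.

Let $H$ be the zero--one matrix of the sites in $R$. Its row sums are $O(1/(\la_2\eps))$ and its column sums are $O(1/(\la_1\eps))$. By Schur's test,
\[
U^2\|B\|^2\|H\|_{\rm op}^2\le C\,\frac{\delta\la_2\eps}{\la_1\la_2\eps^2}=O(\eps).
\]
The term bilinear in $(e,e')$ is therefore $O(\sqrt\eps)\,\mathcal E$. Given the first series, the term $U\sum H_{ij}\langle B,e_i\otimes\bar\psi(y_j)\rangle$ has mean zero and variance $O(\eps)\,\mathcal E$. The third term is symmetric to this one. Thus $\hat L_n-L_n=o_p(1)$. The last assertion follows from Theorem \ref{t1}(ii).

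(ii) Let $X=\sum_{\cB}\bar\phi(x_i)\otimes\bar\psi(y_j)$. By the Cauchy--Schwarz inequality,
\[
\Big\|\sum_{\cB}e_i\otimes\bar\psi(y_j)\Big\|^2\le\mathcal E\sum_i\Big\|\sum_{j:\,(i,j)\in\cB}\bar\psi(y_j)\Big\|^2=O_p(|\cB|).
\]
The symmetric term obeys the same bound, and the bilinear term has squared norm at most $\mathcal E^2|\cB|$. So the sum in (\ref{pool}) equals $X+O_p(|\cB|^{1/2})$ under both hypotheses. Under $H_0$, $E_0\|X\|^2\le|\cB|$, and hence $S_n(\cB)=O_p(1)$.

Under $H_1$, condition on $\pi$. The pairs and the unpaired innovations are independent units. After centering, two summands of $X$ are orthogonal unless they involve the same set of units, and at most two summands involve any given set. The conditional variance of $X$ is thus $O(|\cB|)$. Its conditional mean has squared norm $|\pi\cap\cB|^2\Delta$.

The walk $\la_2J(i)-\la_1i$ is centered, with variance $\sigma^2N$ at time $n$. By Kolmogorov's inequality, with probability tending to one, all pairs with $i\le n/2$ lie in $\cB$, and there are at least $N/4$ of them. Also $|\cB|\le3g_n\sigma N^{3/2}/(\la_1\la_2)$ for large $n$. Therefore
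\[
S_n(\cB)^{1/2}\ge\Big(\frac{\Delta\la_1\la_2\sqrt N}{48\,\sigma g_n}\Big)^{1/2}-O_p(1),
\]
and (\ref{hs}) gives the conclusion. \hfill$\square$

\medskip
\textsc{Proof of Corollary \ref{c1}.} Take $\la_1=\la$ and $\la_2=1$. Then $\eps=(q-1)\la/(1-\la)$ and $T=n(q-1)^2\la^3/(1-\la)$. Under $H_1$, the channel output is $\mathbf y=(y_1,\dots,y_{N_1(n)})$, whereas $D_1$ is the information between the input and $(y_1,\dots,y_{n_2})$. Either word determines the other, given $N_1(n)$ and $|N_1(n)-n_2|$ further letters. The two informations therefore differ by $O(\sqrt n)$, so $D_1/n\to\mathcal I(\la)$ for fixed $\la$.

Given any sequence $\la\to0$, choose $n=n(\la)$ so large that $T\ge1/\la$ and $|D_1/n-\mathcal I(\la)|\le\la^4$. Theorem \ref{t2}(i) applies along this sequence and gives the result. \hfill$\square$

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

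Alberts, T., Khanin, K. and Quastel, J. (2014). The intermediate disorder regime for directed polymers in dimension $1+1$. \textit{Ann. Probab.} 42, 1212--1256.

Amir, G., Corwin, I. and Quastel, J. (2011). Probability distribution of the free energy of the continuum directed random polymer in $1+1$ dimensions. \textit{Comm. Pure Appl. Math.} 64, 466--537.

Arias-Castro, E., Cand\`es, E. J., Helgason, H. and Zeitouni, O. (2008). Searching for a trail of evidence in a maze. \textit{Ann. Statist.} 36, 1726--1757.

Caravenna, F., Sun, R. and Zygouras, N. (2017). Polynomial chaos and scaling limits of disordered systems. \textit{J. Eur. Math. Soc.} 19, 1--65.

Chen, L. H. Y. and Shao, Q.-M. (2004). Normal approximation under local dependence. \textit{Ann. Probab.} 32, 1985--2028.

Comets, F. and Vargas, V. (2006). Majorizing multiplicative cascades for directed polymers in random media. \textit{ALEA} 2, 267--277.

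Das, S. and Tsai, L.-C. (2021). Fractional moments of the stochastic heat equation. \textit{Ann. Inst. Henri Poincar\'e Probab. Stat.} 57, 778--799.

Drmota, M., Szpankowski, W. and Viswanathan, K. (2012). Mutual information for a deletion channel. In \textit{Proc. IEEE International Symposium on Information Theory}.

Ghoshal, D. and Shao, X. (2026). Resampling-free inference for time series via RKHS embedding. arXiv:2601.13468.

Gretton, A., Bousquet, O., Smola, A. and Sch\"olkopf, B. (2005). Measuring statistical dependence with Hilbert--Schmidt norms. In \textit{Algorithmic Learning Theory}, 63--77.

Haugh, L. D. (1976). Checking the independence of two covariance-stationary time series: a univariate residual cross-correlation approach. \textit{J. Amer. Statist. Assoc.} 71, 378--385.

Hong, Y. (1996). Testing for independence between two covariance stationary time series. \textit{Biometrika} 83, 615--625.

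Hwa, T. and L\"assig, M. (1996). Similarity detection and localization. \textit{Phys. Rev. Lett.} 76, 2591--2594.

Jeong, R. and Pernice, F. (2026). The random subsequence model and uniform codes for the deletion channel. arXiv:2604.07234.

Kim, S. W. P. and Lamacraft, A. (2024). The planted directed polymer: inferring a random walk from noisy images. arXiv:2404.07263.

Lacoin, H. (2010). New bounds for the free energy of directed polymers in dimension $1+1$ and $1+2$. \textit{Comm. Math. Phys.} 294, 471--503.

Meng, H., Xu, H.-C., Zhou, W.-X. and Sornette, D. (2017). Symmetric thermal optimal path and time-dependent lead-lag relationship. \textit{Quant. Finance} 17. arXiv:1408.5618.

Nakashima, M. (2019). Free energy of directed polymers in random environment in $1+1$-dimension at high temperature. \textit{Electron. J. Probab.} 24.

Pitman, J. (1997). Probabilistic bounds on the coefficients of polynomials with only real zeros. \textit{J. Combin. Theory Ser. A} 77, 279--303.

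Sornette, D. and Zhou, W.-X. (2005). Non-parametric determination of real-time lag structure between two time series: the ``optimal thermal causal path'' method. \textit{Quant. Finance} 5, 577--591.

Wang, G., Li, W. K. and Zhu, K. (2018). New HSIC-based tests for independence between two stationary multivariate time series. arXiv:1804.09866.

Yao, S. et al. (2026). A spectral boundary for independence learnability. arXiv:2610.38999.
\par}

\end{document}
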